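\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\ope}{\,\mathrm{ope}}
\newcommand{\lex}{\,\mathrm{lex}}
\newcommand{\refi}{\,\mathrm{ref}}
\newcommand{\sev}{\,\mathrm{sev}}
\newcommand{\rad}{\,\mathrm{rad}}
\newcommand{\msev}{\,\mathrm{msev}}
\newcommand{\nat}{\,\mathrm{nat}}
\newcommand{\res}{\,\mathrm{res}}
\newcommand{\sevr}{\,\mathrm{sevr}}
\newcommand{\psev}{\,\mathrm{psev}}
\newcommand{\full}{\,\mathrm{full}}
\newcommand{\DP}{\ensuremath{\Delta^p_2}}

\title{Mixed Iterated Revisions, One Bit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore studied sequences that mix ten propositional belief change
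operators and start from the ordering where all models are equally plausible.
He proved that their outcome can be computed in polynomial time with a
satisfiability checker, and that entailment from them is \DP-complete. This
article gives a shorter proof. Models receive integer ranks, and each change
makes the ranks one bit longer. Apart from the model and its old rank, the new
rank depends on just two numbers, which are found by binary search. No
operator is translated into another, and no sequence is rewritten. A separate
argument turns the ranks into formulae of polynomial size. They express the
final beliefs and give an equivalent sequence of lexicographic revisions of
the same length as the original.
\end{abstract}

\section{Introduction}

An agent that learns from several sources has reason to treat them
differently. One report overrides everything heard before, another only
corrects the current picture, a third merely breaks ties. Each attitude has
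its own belief change operator, and the history of the agent mixes them.

\begin{example}
A commuter reads an official notice that the line is open ($y$). The platform
display shows no delay ($\neg x$). A passenger claims that the train is late
and that a strike is on ($x \wedge z$). The union then rules out any strike
($\neg z$). Taking these as a lexicographic, a natural, a restrained and a
very radical revision gives the running example of~\cite{mixed}:
\[
\emptyset \lex(y) \nat(\neg x) \res(x \wedge z) \rad(\neg z)
\]
Does the commuter still expect a delay?
\end{example}

Every change acts on a plausibility ordering of the models. This ordering may
have exponentially many classes, so such questions have to be answered without
listing them. Liberatore~\cite{mixed} showed how to do so for ten operators,
starting from the empty ordering $\emptyset$. His main theorem is that
entailment is in \DP, and is \DP-hard already for lexicographic revisions
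alone and for refinements alone~\cite[Theorem~12]{mixed}.

His proof of membership has several stages. Seven operators are reduced to the
other three. Refinements are commuted to the front of the sequence. Minimal
models are characterized by greedy conjunctions called maxsets. Severe
antiwithdrawals are removed by a recursive construction, the underformula,
which is disjoined with all earlier revisions. Finally, a traversal of the
original sequence simulates this rewriting, to keep the formulae from growing.

The proof below has none of these stages. It numbers the classes and allows
gaps in the numbering. Two facts then suffice:

\begin{itemize}
\item every operator is an arithmetic rule that at most doubles the range of
the numbers, and needs to know only two of them, its thresholds
(Theorem~\ref{table});
\item once the earlier thresholds are known, the number of a model is easy to
compute; the next thresholds are therefore found by binary search with a
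satisfiability checker (Theorem~\ref{algorithm}).
\end{itemize}

The ingredients are old. Integer ranks are due to Spohn~\cite{spohn}. The
rules for lexicographic revision and refinement are essentially the encodings
by polynomials of Benferhat, Dubois and Papini~\cite{bdp,papini}. Binary search
with an oracle is standard~\cite{krentel}. The contribution is that they
handle all ten operators at once, including those that merge classes. The
hardness reduction was already short, and is taken from~\cite{mixed}.

Section~\ref{preliminaries} defines the operators, and
Section~\ref{reductions} reduces them to arithmetic. Section~\ref{method}
gives the algorithm and shows how to output its result as formulae.
Section~\ref{complexity} proves the main theorem. Section~\ref{conclusions}
discusses related work.

\section{Preliminaries}
\label{preliminaries}

Formulae are propositional, over a finite alphabet that is part of the input.
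The set of models of $P$ is $\Mod(P)$. The class \DP\ comprises the problems
decidable in polynomial time with an NP oracle. By Cook's theorem~\cite{cook},
each question to such an oracle amounts to one call to a satisfiability
checker.

\subsection{Total preorders}

\begin{definition}
A \emph{total preorder} is a list $C=[C(0),\ldots,C(m)]$ of disjoint, possibly
empty sets that together contain all models. Two total preorders are
\emph{equivalent}, written $C \equiv C'$, if they coincide after their empty
classes are deleted.
\end{definition}

Earlier classes are more plausible. The set $\min(C,P)$ is the first nonempty
set of the form $C(h) \cap \Mod(P)$, and is empty if $P$ is inconsistent. The
\emph{base} of $C$ is a formula whose models are $\min(C,\top)$. The
\emph{empty ordering} is $\emptyset=[\Mod(\top)]$.

\subsection{Iterated revisions}

A formula $P$ cuts each class of $C$ in two:
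\[
A_h = C(h) \cap \Mod(P), \qquad B_h = C(h) \setminus \Mod(P).
\]
Let $i$ be the least index such that $A_i$ is nonempty, and $j$ the least
index above $i$ such that $C(j)$ is nonempty. Either is set to $m$ when no
such index exists. These are the \emph{thresholds} of $P$ in $C$. In
particular, $\min(C,P)=A_i$.

\begin{definition}
\label{operators}
The ten belief change operators are:
\begin{align*}
C\lex(P) &= [A_0,\ldots,A_m,\ B_0,\ldots,B_m]\\
C\refi(P) &= [A_0,B_0,\ldots,A_m,B_m]\\
C\sev(P) &= [C(0)\cup\cdots\cup C(i),\ C(i+1),\ldots,C(m)]\\
C\rad(P) &= [A_0,\ldots,A_m,\ B_0\cup\cdots\cup B_m]\\
C\msev(P) &= [A_0,\ldots,A_m,\ B_0\cup\cdots\cup B_i,\ B_{i+1},\ldots,B_m]\\
C\nat(P) &= [A_i,\ B_0,\ldots,B_i,\ C(i+1),\ldots,C(m)]\\
C\res(P) &= [A_i,\ B_0,\ldots,B_i,\ A_{i+1},B_{i+1},\ldots,A_m,B_m]\\
C\sevr(P) &= [A_i,\ B_0\cup\cdots\cup B_i,\ C(i+1),\ldots,C(m)]\\
C\psev(P) &= [A_i,\ (C(0)\cup\cdots\cup C(j))\setminus A_i,\
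              C(j+1),\ldots,C(m)]\\
C\full(P) &= [A_i,\ \Mod(\top)\setminus A_i]
\end{align*}
\end{definition}

In order, they are lexicographic revision~\cite{spohn,nayak},
refinement~\cite{papini}, severe antiwithdrawal~\cite{rottpagnucco}, very
radical and moderate severe revision~\cite{rott}, natural
revision~\cite{boutilier}, restrained revision~\cite{boothmeyer}, severe and
plain severe revision~\cite{rott}, and full meet revision~\cite{agm}.

Up to empty classes these are the definitions of~\cite{mixed}. There, $i$ is
undefined when $P$ is inconsistent; the default $i=m$ only serves to make the
operators total. An empty class of $C$ contributes no model to any of the
lists. Hence each operator maps equivalent preorders to equivalent preorders.

A \emph{mixed sequence} is a list $\ope_1(P_1)\ldots\ope_n(P_n)$ in which each
operator is any of the ten. Its first $k$ changes produce the preorder
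\[
C_k = \emptyset \ope_1(P_1) \ldots \ope_k(P_k).
\]

\section{Reductions}
\label{reductions}

All operators are reduced to arithmetic on the indexes of the classes.

\begin{definition}
A \emph{ranking of range $N$} is a function $r$ from the models to
$\{0,\ldots,N-1\}$. It \emph{represents} the preorder
$[r^{-1}(0),\ldots,r^{-1}(N-1)]$ and all equivalent ones. The thresholds of a
formula in $r$ are its thresholds in this list of $N$ classes.
\end{definition}

Thus $i$ is the least rank of a model of $P$, and $j$ is the next rank that
some model has. Both default to $N-1$.

\begin{theorem}
\label{table}
Let a ranking of range $N$ represent $C$, and let $i$ and $j$ be the
thresholds of $P$ in that ranking. Replacing the rank $r$ of each model
according to the following table gives a ranking of range $2N$ that represents
$C\ope(P)$.
\[
\begin{array}{l|ccc}
\ope & \text{minimal models of $P$} & \text{other models of $P$}
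     & \text{models of $\neg P$}\\
\hline
\lex  & r  & r   & N+r\\
\refi & 2r & 2r  & 2r+1\\
\sev  & r  & r   & \max(r,i)\\
\rad  & r  & r   & N\\
\msev & r  & r   & N+\max(r,i)\\
\hline
\nat  & 0  & N+r & N+r\\
\res  & 0  & 2r  & 2r+1\\
\sevr & 0  & N+r & N+\max(r,i)\\
\psev & 0  & N+r & N+\max(r,j)\\
\full & 0  & N   & N
\end{array}
\]
\end{theorem}

\begin{proof}
All entries are below $2N$. Since the operators respect equivalence, $C(h)$
can be taken to be the set of models of rank $h$, with $m=N-1$. It suffices
that the new rank is constant on each class listed in
Definition~\ref{operators} and strictly increases along the list. This is seen
from its values.

\begin{itemize}
\item Row $\lex$ gives $h$ to $A_h$ and $N+h$ to $B_h$. Row $\rad$ differs
only in giving $N$ to every $B_h$, and row $\msev$ only in giving $N+i$ to
$B_0,\ldots,B_i$.

\item Row $\refi$ gives $2h$ to $A_h$ and $2h+1$ to $B_h$. Row $\res$ differs
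only in giving $0$ to $A_i$.

\item Row $\sev$ gives $\max(h,i)$ to all of $C(h)$, because models of $P$
have rank at least $i$.

\item Rows $\nat$, $\sevr$, $\psev$ and $\full$ give $0$ to $A_i$. To
$C(h)\setminus A_i$ they respectively give $N+h$, $N+\max(h,i)$, $N+\max(h,j)$
and $N$, because the models of $P$ outside $A_i$ have rank at least
$j \geq i$. \qedhere
\end{itemize}
\end{proof}

The empty ordering is represented by the ranking $r_0=0$, of range $1$.
Applying the table along a mixed sequence gives rankings $r_1,\ldots,r_n$,
where $r_k$ represents $C_k$ and has range $2^k$. Its values are therefore
numbers of $k$ bits. The thresholds of $P_k$ in $r_{k-1}$ are denoted $i_k$
and $j_k$.

\begin{example}
In the running example $i_1,\ldots,i_4$ are $0,0,2,1$, and the ranks are:
\[
\begin{array}{l|cccccccc}
xyz & 000 & 001 & 010 & 011 & 100 & 101 & 110 & 111\\
\hline
\lex(y)         & 1&1&0&0&1&1&0&0\\
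\nat(\neg x)    & 3&3&0&0&3&3&2&2\\
\res(x\wedge z) & 7&7&1&1&7&6&5&0\\
\rad(\neg z)    & 7&8&1&8&7&8&5&8
\end{array}
\]
The final base is $\neg x \wedge y \wedge \neg z$: the commuter expects no
delay. Given the thresholds, each column can be filled in without looking at
the others.
\end{example}

\section{The algorithm}
\label{method}

\subsection{Thresholds}

The input is a mixed sequence of length $n$ and a formula $P$. The aim is to
determine $\min(C_n,P)$; the base is the case $P=\top$. Only numbers are
stored.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item For $k=1,\ldots,n$, find by binary search in $\{0,\ldots,2^{k-1}-1\}$:
  \begin{itemize}
  \item $i_k$, the least $s$ such that $r_{k-1}(I) \leq s$ for some model $I$
  of $P_k$;
  \item $j_k$, the least $s$ such that $i_k < r_{k-1}(I) \leq s$ for some
  model $I$.
  \end{itemize}
\item Find by binary search in $\{0,\ldots,2^n-1\}$ the least $t$ such that
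$r_n(I) \leq t$ for some model $I$ of $P$.
\end{enumerate}
A search with no solution returns the top of its interval.

\medskip
\textbf{The threshold algorithm}
\end{minipage}}
\end{center}

\begin{theorem}
\label{algorithm}
The threshold algorithm runs in polynomial time with at most $n^2$ calls to a
satisfiability checker. Given its output, $r_n(I)$ can be computed and
$I \in \min(C_n,P)$ decided in polynomial time with no further call, for every
model $I$.
\end{theorem}

\begin{proof}
Suppose the thresholds of the first $k$ changes are known. Then $r_k(I)$ is
computed by starting from $0$ and applying $k$ rows of the table. At step $h$
the last column is used if $I \not\models P_h$. Otherwise, the first is used
if the current rank is at most $i_h$, and the second if not. All numbers have
at most $k$ bits, so this takes polynomial time.

Each search asks about a ranking whose thresholds have already been found.
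Each of its questions is therefore in NP: guess $I$, compute its rank and
check the condition. The answers are monotone in the bound, so an interval of
$2^h$ numbers takes $h$ questions. The total is
$\sum_{k=1}^n 2(k-1)+n=n^2$. Finally, since $r_n$ represents $C_n$, a model
$I$ is in $\min(C_n,P)$ exactly when $I \models P$ and $r_n(I) \leq t$.
\end{proof}

When a further change arrives, the thresholds already found remain valid.

\subsection{Formulae}
\label{formulae}

The method of~\cite{mixed} also returns the minimal models as a formula, and
shows every mixed sequence equivalent to a lexicographic one. Both are
recovered here from the ranks. The main theorem in Section~\ref{complexity}
does not depend on this subsection.

The lexicographic sequence is immediate. Let $L_k$ be true in the models $I$
where the bit of weight $2^{k-1}$ of $r_n(I)$ is zero. At step $k$, row $\lex$
adds $2^{k-1}$ to the models that falsify the formula. Revising by
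$L_1,\ldots,L_n$ thus rebuilds $r_n$:
\begin{equation}
\label{lexform}
C_n \equiv \emptyset \lex(L_1) \ldots \lex(L_n)
\end{equation}

Only size is an issue. Substituting each row of the table into the next would
copy the previous rank at every comparison, and the copies would multiply.
This is avoided by postponing all maxima to the end.

Fix a model $I$, and take the row of step $k$ apart as follows.

\begin{itemize}
\item If $I \models P_k$, then $a_k=0$ and $e_k(r)$ is the entry in the middle
column.
\item If $I \not\models P_k$, then $a_k$ is the entry in the last column at
$r=0$, and $e_k(r)$ is that entry with $\max(r,i)$ or $\max(r,j)$ replaced
by $r$.
\item Step $k$ \emph{drops} a number $c$ if its row is one of the lower five,
$I \models P_k$ and $c \leq i_k$.
\end{itemize}

The function $e_k(r)$ is one of $r$, $N+r$, $2r$, $2r+1$ and $N$, with
$N=2^{k-1}$. It is therefore nondecreasing. The table now reads:
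\begin{equation}
\label{split}
r_k(I) =
\begin{cases}
a_k & \text{if step $k$ drops $r_{k-1}(I)$,}\\
\max(a_k,\ e_k(r_{k-1}(I))) & \text{otherwise.}
\end{cases}
\end{equation}

Set $a_0=0$ and follow each $a_l$ through the later steps: $c_{l,l}=a_l$, and
$c_{l,k}=e_k(c_{l,k-1})$ for $k>l$. Let $v_l=0$ if some step $k>l$ drops
$c_{l,k-1}$, and $v_l=c_{l,n}$ otherwise.

\begin{lemma}
\label{maximum}
For every model $I$, it holds $r_n(I)=\max(v_0,\ldots,v_n)$.
\end{lemma}

\begin{proof}
Let $S_0=\{0\}$, and let $S_k$ comprise $a_k$ and the numbers $e_k(c)$ such
that $c \in S_{k-1}$ is not dropped by step $k$. The claim $r_k(I)=\max S_k$
is proved by induction. If step $k$ drops $\max S_{k-1}$, it drops all of
$S_{k-1}$, and $S_k=\{a_k\}$. Otherwise
$\max S_k=\max(a_k,e_k(\max S_{k-1}))$, since $e_k$ is nondecreasing. Both
cases agree with~(\ref{split}). The numbers $v_l$ are the elements of $S_n$,
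possibly with some additional zeros.
\end{proof}

\begin{theorem}
\label{size}
For every mixed sequence and formula $P$, the output of the threshold
algorithm allows building in polynomial time a formula whose models are
$\min(C_n,P)$, and formulae $L_1,\ldots,L_n$ satisfying~{\rm(\ref{lexform})}.
They require neither new variables nor shared subformulae.
\end{theorem}

\begin{proof}
A number that depends on $I$ is written as a list of formulae, one for each
bit, the most significant first. Each of the $l$ bits of $a_l$ is $\bot$ or
$\neg P_l$. The function $e_k$ acts on a list of $k-1$ bits as follows:
\begin{center}
\begin{tabular}{ll}
$\lex$, $\msev$ & prepend $\neg P_k$;\\
$\refi$, $\res$ & append $\neg P_k$;\\
$\sev$ & prepend $\bot$;\\
$\nat$, $\sevr$, $\psev$ & prepend $\top$;\\
$\rad$ & conjoin each bit with $P_k$, then prepend $\neg P_k$;\\
$\full$ & replace each bit with $\bot$, then prepend $\top$.
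\end{tabular}
\end{center}
Hence every bit of every $c_{l,k}$ is a conjunction that contains each of
$P_1,\ldots,P_n$ at most once, and has linear size.

Two lists of equal length are compared by a formula $\langle X \leq Y \rangle$
that contains each bit twice. It is $\top$ for empty lists. If $X$ and $Y$
have first bits $p$ and $q$ and tails $X'$ and $Y'$, it is
\[
(\neg p \wedge q) \vee ((\neg p \vee q) \wedge \langle X' \leq Y' \rangle).
\]

The bits of $v_l$ are those of $c_{l,n}$, each conjoined with
$\bigwedge_k \neg(P_k \wedge \langle c_{l,k-1} \leq i_k \rangle)$, where $k$
ranges over the steps after $l$ that use one of the lower five rows. Let
$v_l^k$ be the bit of $v_l$ of weight $2^{k-1}$. By Lemma~\ref{maximum}:
\[
\min(C_n,P)=\Mod\Bigl(P \wedge \bigwedge_{l=0}^n \langle v_l \leq t \rangle\Bigr),
\qquad
L_k = \neg \bigvee_{l=0}^n
\Bigl(v_l^k \wedge \bigwedge_{h=0}^n \langle v_h \leq v_l \rangle\Bigr).
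\]
These formulae are obtained from formulae of linear size by a fixed number of
rounds of substitution. Each round multiplies the size by a polynomial in $n$,
so they can be written out in polynomial time.
\end{proof}

\section{Complexity}
\label{complexity}

Hardness relies on a theorem of Krentel~\cite{krentel}. Order the models over
$x_1,\ldots,x_d$ lexicographically, with $x_1$ most significant and true above
false. It is \DP-complete to decide whether a given formula $F$ is satisfiable
and has $x_d$ true in its greatest model.

\begin{theorem}[Liberatore~\cite{mixed}]
\label{main}
Given a mixed sequence of the ten operators and a formula $Q$, deciding
whether the base of $\emptyset \ope_1(P_1)\ldots\ope_n(P_n)$ entails $Q$ is
in \DP. The problem is \DP-hard already for sequences of lexicographic
revisions and for sequences of refinements, by consistent formulae in both
cases.
\end{theorem}

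\begin{proof}
Run the threshold algorithm with $P=\top$. Entailment fails exactly when some
$I \in \min(C_n,\top)$ falsifies $Q$. By Theorem~\ref{algorithm} this is one
more NP question. The problem is thus solved in polynomial time with at most
$n^2+1$ calls.

For hardness, let $G=F \vee (\neg x_1 \wedge \cdots \wedge \neg x_d)$. This
formula is consistent. Its greatest model is that of $F$ if $F$ is
satisfiable, and sets all variables to false otherwise. Row $\lex$ prepends
the bit $\neg P$ to the rank, and row $\refi$ appends it. Both
\[
\emptyset \lex(x_d) \ldots \lex(x_1) \lex(G)
\qquad\text{and}\qquad
\emptyset \refi(G) \refi(x_1) \ldots \refi(x_d)
\]
therefore give the rank whose bits are $\neg G,\neg x_1,\ldots,\neg x_d$. The
only model of least rank is the greatest model of $G$. The base entails $x_d$
exactly when $F$ is a positive instance of Krentel's problem.
\end{proof}

As noted in~\cite{mixed}, hardness extends to any prescribed alternation of
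these two operators. The alternation fixes the position of the bit contributed
by each step, and $G,x_1,\ldots,x_d$ are assigned to the steps accordingly.

\section{Conclusions}
\label{conclusions}

The ordering that $n$ changes of the ten kinds produce from the empty ordering
is described by the changes themselves and $2n$ numbers of fewer than $n$
bits. Finding these numbers is the only hard part. Comparing two models is
$\mathrm{D}^p$-hard after a sequence of natural, severe or restrained
revisions~\cite{forgetting}, but is polynomial once the thresholds are given.

The closest work is~\cite{mixed}, from which the problem, the main theorem and
the hardness reduction come. That article has other results that are neither
used nor reproved here: the local translations between operators, and the
complexity of some restricted families of them.

Benferhat, Dubois and Papini~\cite{bdp} and Papini~\cite{papini} record a
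history of observations in the coefficients of a polynomial attached to each
model. Reading the coefficients as binary digits gives essentially the first
two rows of the table, which need no threshold. Nebel~\cite{nebel} proved
\DP-completeness for a single lexicographic revision of a prioritized base.
The complexity of iterating one operator was studied by
Liberatore~\cite{icdt}, and inference from states given as stratified bases by
Schwind, Konieczny, Lagniez and Marquis~\cite{schwind}.

A later article by Liberatore~\cite{states} translates histories of natural
revisions into lexicographic histories of polynomial size, and remarks that
the translation in~\cite{mixed} does not address size. Theorem~\ref{size}
gives a polynomial bound for every mixture of the ten operators applied to the
empty ordering, and keeps the length of the sequence.

The proof leaves open the question of restricted languages raised
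in~\cite{mixed}: the satisfiability tests of the threshold algorithm need not
be Horn even when all formulae of the sequence are.

\begin{thebibliography}{99}

\bibitem{agm}
C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson.
On the logic of theory change: Partial meet contraction and revision
functions.
\emph{Journal of Symbolic Logic}, 50:510--530, 1985.

\bibitem{bdp}
S.~Benferhat, D.~Dubois, and O.~Papini.
A sequential reversible belief revision method based on polynomials.
In \emph{Proceedings of AAAI'99}, 1999.

\bibitem{boothmeyer}
R.~Booth and T.~Meyer.
Admissible and restrained revision.
\emph{Journal of Artificial Intelligence Research}, 26:127--151, 2006.

\bibitem{boutilier}
C.~Boutilier.
Iterated revision and minimal change of conditional beliefs.
\emph{Journal of Philosophical Logic}, 25(3):263--305, 1996.

\bibitem{cook}
S.~A. Cook.
The complexity of theorem-proving procedures.
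In \emph{Proceedings of STOC'71}, pages 151--158, 1971.

\bibitem{krentel}
M.~W. Krentel.
The complexity of optimization problems.
\emph{Journal of Computer and System Sciences}, 36:490--509, 1988.

\bibitem{icdt}
P.~Liberatore.
The complexity of iterated belief revision.
In \emph{Proceedings of ICDT'97}, pages 276--290, 1997.

\bibitem{mixed}
P.~Liberatore.
On mixed iterated revisions.
arXiv:2104.03571, 2021.

\bibitem{states}
P.~Liberatore.
Representing states in iterated belief revision.
arXiv:2305.09200, 2023.

\bibitem{forgetting}
P.~Liberatore.
Forgetting in short and heterogeneous sequences of belief revisions.
arXiv:2504.13986, 2025.

\bibitem{nayak}
A.~Nayak.
Iterated belief change based on epistemic entrenchment.
\emph{Erkenntnis}, 41:353--390, 1994.

\bibitem{nebel}
B.~Nebel.
How hard is it to revise a belief base?
In \emph{Handbook of Defeasible Reasoning and Uncertainty Management Systems},
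volume~3. Kluwer, 1998.

\bibitem{papini}
O.~Papini.
Iterated revision operations stemming from the history of an agent's
observations.
In \emph{Frontiers in Belief Revision}, pages 279--301. Springer, 2001.

\bibitem{rott}
H.~Rott.
Shifting priorities: Simple representations for twenty-seven iterated theory
change operators.
In \emph{Towards Mathematical Philosophy}, pages 269--296. Springer, 2009.

\bibitem{rottpagnucco}
H.~Rott and M.~Pagnucco.
Severe withdrawal (and recovery).
\emph{Journal of Philosophical Logic}, 28(5):501--547, 1999.

\bibitem{schwind}
N.~Schwind, S.~Konieczny, J.-M. Lagniez, and P.~Marquis.
On computational aspects of iterated belief change.
In \emph{Proceedings of IJCAI 2020}, pages 1770--1776, 2020.

\bibitem{spohn}
W.~Spohn.
Ordinal conditional functions: A dynamic theory of epistemic states.
In \emph{Causation in Decision, Belief Change, and Statistics}, pages
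105--134. Kluwer, 1988.

\end{thebibliography}

\end{document}
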